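# Finite-sample formulae for likelihood-based tests of new physics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give finite-sample versions of the asymptotic formulae for the profile likelihood ratio in Poisson template fits. For every fit that is linear in its $p$ parameters, the median significance differs from its Asimov value by at most a universal constant times $p$ times the effect of one event. The bound needs no condition on the number of bins, the expected counts, the strength of the signal or the precision with which the nuisance parameters are measured. Its order is sharp. We bound the error of the full sampling distribution in the same way, after correcting its width. Tilted Asimov data sets give tail probabilities with an error in significance that does not grow with the significance. For regular nonlinear models the results hold with model-dependent constants.

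## 1 Introduction

A search for a new particle usually ends with a fit of signal and background templates to a set of Poisson counts. To interpret the fit one needs the distribution of the profile likelihood ratio, both under the hypothesis being tested and under its alternatives. Cowan, Cranmer, Gross and Vitells [1] obtained these distributions from the theorems of Wilks and Wald [2]. In terms of the signed root $r$ of the test statistic, their result is

$$P(r\le y)\approx\Phi(y-r_{\rm A}).\tag{1}$$

Here $\Phi$ is the standard Gaussian distribution function, and $r_{\rm A}$ is the value of $r$ on the Asimov data set, in which each count equals its mean. In particular, $r_{\rm A}$ estimates the median.

The argument for Eq. (1) concerns a fixed model in which every parameter is well measured and the true hypothesis is close to the tested one. Real fits have many nuisance parameters, some constrained by only a few events. They are also used at probabilities near $10^{-7}$, where a bound on the absolute error says little.

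We show that for linear fits none of these restrictions is needed. Let $p$ be the number of parameters, and let $\gamma=\max_i|\partial r/\partial n_i|$ be the largest effect of one event on $r$, evaluated on the Asimov data. Then

$$|\,{\rm med}[r]-r_{\rm A}|\le C\,p\,\gamma\tag{2}$$

with a universal constant $C$. Corresponding bounds hold for the whole distribution and for its far tails. Equation (2) also proves, as regards the median, the conjecture of Ref. [1] that the Asimov value incorporates higher-order terms missed by the Fisher information.

Several refinements of Eq. (1) exist. Canonero and Cowan [3] apply higher-order corrections to counting experiments with at most one nuisance parameter, and Xia [4] proposes modified formulae for small samples. Both assess the accuracy numerically. Exact Gaussian bounds are known for a single count [5]. Ming et al. [6] prove an exact tail bound of the form $e^{-r^2/2}$ for a likelihood ratio maximized along one linear direction, but this does not approach the Gaussian tail in large samples.

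The closest general results are those of Anastasiou and Reinert [7], who bound the error of Wilks' theorem under the null hypothesis, and of Andresen and Spokoiny [8], who give finite-sample expansions of the profile likelihood. Their bounds are small when the likelihood is nearly quadratic in all the parameters. Ours remain small when it is far from quadratic in the nuisance parameters, and even when fitted means often vanish. They also cover all alternatives and control the relative error in the tails.

Some of the ingredients are familiar. The variance of a log-likelihood ratio under a fixed alternative appears in Vuong [9], and expansion about a tilted mean is the basis of saddlepoint methods [10]. The proof of Lemma 1 combines the midpoint device for convex models [11] with the volume argument for universal portfolios [12]. Recentring a convex model at its best fit follows Li [13]. Our treatment of the remainder is in the spirit of the concentration method of Chen and Shao [14].

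Section 2 defines the model. Section 3 establishes a finite-sample form of Wald's approximation and derives the sampling distributions from it. The median and error bands are treated in Sec. 4. Examples, including one that shows sharpness, are in Sec. 5, and Sec. 6 concludes.

## 2 Formalism of a template fit

### 2.1 The model and the test statistics

Let $n=(n_1,\dots,n_K)$ be independent Poisson counts, comprising both the main and the control measurements. Operations on vectors are taken bin by bin, and we write $n[h]=\sum_i n_ih_i$. Except in Sec. 3.7, the model for the means is

$$\nu(\mu,\theta)=\mu s+b+\sum_{k=1}^{d}\theta_k b^{(k)},\qquad p=d+1.\tag{3}$$

The templates are arbitrary real vectors, with $s$ outside the span of the $b^{(k)}$. The parameters range over all values for which the means are nonnegative, as does the effective estimator of $\mu$ in Ref. [1]. By absorbing a multiple of $s$ into $b$, we may take the tested value of $\mu$ to be zero. We assume that $\nu(0,\theta)$ is positive in every bin for some $\theta$.

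The log-likelihood and its profile are

$$\ell_n(\nu)=n[\ln\nu]-\sum_i\nu_i,\qquad \ell_n^*(\mu)=\sup_\theta\ell_n(\nu(\mu,\theta)),$$

with $0\ln0=0$. The profile is concave. The signed root is

$$r(n)={\rm sgn}(\hat\mu)\sqrt{2\{\ell_n^*(\hat\mu)-\ell_n^*(0)\}}.$$

The two-sided, discovery and upper-limit statistics of Ref. [1] are, respectively, $t_\mu=r^2$, $q_0=\max(r,0)^2$ and $q_\mu=\min(r,0)^2$. It therefore suffices to study $r$.

### 2.2 Reference data sets

A *reference data set* is a vector $m$ with positive entries, not necessarily integers, such that $t=r(m)\ne0$. The ordinary Asimov data set is the case in which $m$ is the true mean, and then $t=r_{\rm A}$. The case in which the tested hypothesis is true, so that $r_{\rm A}=0$, is treated in Sec. 3.6.

Let $\nu_1$ and $\nu_0$ be the means fitted to $m$ with $\mu$ free and with $\mu=0$. Since $m$ is positive, both fits exist and are unique and positive. Define

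$$f=\ln\frac{\nu_1}{\nu_0},\qquad \omega=\max_i|f_i|,\qquad S^2=m[f^2],\qquad X=n[f]-m[f],$$

and

$$\gamma=\frac{\omega}{|t|},\qquad w=\frac{S}{|t|},\qquad \varepsilon=\frac{\omega}{S}.\tag{4}$$

All of these constants come from the two fits already needed to find $t$.

The gradient of $r$ at $m$ is $f/t$, so $\gamma$ is the one-event effect of Eq. (2). The quantity $w$ will be the width of the distribution of $r$. Finally, $\varepsilon^{-2}=\sum_i m_i(f_i/\omega)^2$ is an effective number of events. It is at least $\min_i m_i$, and it can be large even when every $m_i$ is small.

Below, $C$ and $c$ denote positive universal constants that may change from line to line. We write $P_m$ and $E_m$ for probability and expectation when $n$ has mean $m$. Reversing the sign of $s$ reverses that of $r$, so **in the proofs we take $t>0$.**

## 3 Approximate sampling distributions

### 3.1 A finite-sample form of Wald's approximation

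The basic result is that $r$ differs from its tangent plane at $m$ by the effect of a random number of events of order $p$.

**Theorem 1.** *For every model (3) and every reference data set $m$ there is a statistic $W\ge0$ such that, for all $n$,*

$$\Big|r(n)-t-\frac Xt\Big|\le C\gamma W,\qquad\text{and}\qquad E_m\,e^{W/32}\le2^{6p}.\tag{5}$$

We construct $W$ in Sec. 3.2 and prove the first inequality in Sec. 3.3. The proof never expands the likelihood in the nuisance parameters. Instead it compares the gains from profiling them at different values of $\mu$, and shows that these gains nearly cancel.

### 3.2 Likelihood ratios of linear families

For a vector $h\ge-1$ and a linear subspace $H\subset\mathbb R^K$, put

$$L(h)=n[\ln(1+h)]-m[h],\qquad R(H)=\sup\{L(h):h\in H,\ h\ge-1\}.$$

The function $L$ is concave, and $0\le R(H)\le R(\mathbb R^K)<\infty$.

**Lemma 1.** *For every positive $m$ and every subspace $H$ of dimension $k$, one has $E_m e^{R(H)/8}\le2^k$.*

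*Proof.* Assume $k\ge1$. Let $B=\{h\in H:h\ge-1\}$ and $Q(h)=m[1+h/2-\sqrt{1+h}]$. The Poisson generating function gives, for $h\in B$,

$$E_me^{L(h)/2}=e^{-Q(h)},\qquad E_me^{-L(h/2)/4}=e^{m[(1+h/2)^{-1/4}-1+h/8]}\le e^{Q(h)}.\tag{6}$$

For the last inequality, both functions of $h$ vanish to first order at zero. Their second derivatives satisfy
$$\tfrac5{64}(1+h/2)^{-9/4}\le\tfrac14(1+h)^{-3/2},$$
because $1+h$ is at most the geometric mean of $2(1+h/2)$ and $(1+h/2)^2$.

The function $Q$ is convex and positive away from zero. Hence $V=\int_Be^{-Q}dh$ is finite and positive, where $dh$ is Lebesgue measure on $H$.

For any $h^*\in B$, the map $h\mapsto h^*/2+h/4$ takes $B$ into itself and has Jacobian $4^{-k}$. Using concavity of $L$ and taking the supremum over $h^*$, we find

$$\int_Be^{L(h)/2}dh\ \ge\ 4^{-k}e^{R(H)/4}\int_Be^{L(h/2)/4}dh .$$

The Cauchy–Schwarz inequality gives $V^2\le\int_Be^{L(h/2)/4}dh\int_Be^{-L(h/2)/4-2Q(h)}dh$. Therefore

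$$e^{R(H)/4}\le4^k\Big(\frac1V\int_Be^{L(h)/2}dh\Big)\Big(\frac1V\int_Be^{-L(h/2)/4-2Q(h)}dh\Big).$$

By Eq. (6), each bracket has expectation at most one. Take square roots and apply Cauchy–Schwarz again. ∎

We now choose the subspaces. Let $\Psi(x)=x-1+e^{-x}$, and set

$$u=1-e^{-f},\qquad v=e^f-1,\qquad \psi=\Psi(f)=f-u,\qquad \bar v=\max_i|v_i|,\qquad \phi_\pm=\tfrac12(1\mp v/\bar v).$$

Note that $uv=v-u$ and $0\le\phi_\pm\le1$. Let $G$ be the span of the vectors $b^{(k)}/\nu_0$. From now on,

$$H=G+uG+vG+{\rm span}\{u,v,v^2,f,f^2,\psi^2\},\qquad W=\sum_{\pm}\sum_{j\ge0}2^{-j}R(\phi_\pm^{\,j}H).\tag{7}$$

Each space in the sum has dimension at most $3d+6\le6p$, and the weights add up to 4. Lemma 1 and Jensen's inequality therefore give the moment bound in Eq. (5). Also $R(G)\le R(H)\le W$.

The next lemma provides the cancellation. Write $G_\kappa=G/(1+\kappa v)$ and $H_\kappa=H/(1+\kappa v)$.

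**Lemma 2.** *If $|\kappa|\bar v\le1/3$, then*

$$R(H_\kappa)\le W,\qquad |R(G_\kappa)-R(G)|\le2|\kappa|\bar v\,W .$$

*Proof.* For vectors $h\ge-1$ and $0\le\phi\le1$, and a number $0<\delta<1$, we have

$$L(h)\le L\big((1-\delta\phi)h\big)+\delta L(\phi h).\tag{8}$$

Indeed, the linear terms on the two sides agree. For the logarithms, combine

$$\ln\{1+(1-\delta\phi)h\}\ge(1-\delta)\ln(1+h)+\delta\ln\{1+(1-\phi)h\}$$

with $\{1+(1-\phi)h\}(1+\phi h)\ge1+h$.

The case $\kappa=0$ is immediate. Otherwise take $\phi=\phi_\pm$ according to the sign of $\kappa$, and $\delta=2|\kappa|\bar v/(1+|\kappa|\bar v)\le1/2$. Then $1-\delta\phi$ is a positive multiple of $1+\kappa v$.

Let $h\in H_\kappa$ with $h\ge-1$. Applying Eq. (8) successively to $h,\phi h,\phi^2h,\dots$ gives

$$L(h)\le\sum_{j<J}\delta^jR(\phi^jH)+\delta^JR(\mathbb R^K).$$

Letting $J\to\infty$ proves the first claim.

If $h\in G_\kappa$, then $(1-\delta\phi)h\in G$ and $\phi h\in H_\kappa$. Thus Eq. (8) gives $R(G_\kappa)\le R(G)+\delta W$.

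For the reverse inequality, put $\phi'=(1-\phi)/(1-\delta\phi)$. This lies in $[0,1]$ and satisfies $1-\delta\phi'=(1-\delta)/(1-\delta\phi)$. If $g\in G$, then $(1-\delta\phi')g\in G_\kappa$ and $\phi'g\in H_\kappa$. Equation (8) with $\phi'$ now gives $R(G)\le R(G_\kappa)+\delta W$. ∎

The statistic $W$ also controls two linear statistics. Let $x$ be $f$ or $\psi$, and let $|\lambda|\max_i|x_i|\le1$. The vector $h=\lambda x+\lambda^2x^2$ lies in $H$ and satisfies $1+h\ge e^{\lambda x}$. Hence $\lambda(n[x]-m[x])\le W+\lambda^2m[x^2]$. Optimizing over $\lambda$ gives

$$|n[x]-m[x]|\le2\sqrt{m[x^2]\,W}+W\max_i|x_i|.\tag{9}$$

### 3.3 Approximate form of the profile likelihood

The two fits to $m$ are positive, so they satisfy the likelihood equations. These say that $m[x/\nu_1]=\sum_ix_i$ for $x$ in the span of $s$ and the $b^{(k)}$, and that $m[x/\nu_0]=\sum_ix_i$ for $x$ in the span of the $b^{(k)}$. Taking $x=\nu_0g$ with $g\in G$, and then $x=\nu_1-\nu_0$, we obtain

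$$m[g]=\nu_0[g],\qquad m[ug]=0,\qquad m[u]=\nu_0[v],\qquad a:=\tfrac12t^2=m[\psi].\tag{10}$$

We shall also use the elementary inequalities

$$\frac{x^2}{2+|x|}\le\Psi(x)\le\frac{x^2e^{|x|}}2,\qquad\text{which give}\qquad e^{-\omega}\le w^2\le1+\frac\omega2.\tag{11}$$

Let $\mu_1>0$ be the strength fitted to $m$, and put $\Pi(\kappa)=\ell_n^*(\kappa\mu_1)-\ell_n^*(0)$. This function is concave, with $\Pi(0)=0$ and $r^2=2\sup\Pi$.

Every mean in the model has the form $\nu_1(1+h)$ with $h\in(1-u)G+\mathbb Ru\subset H$. By the likelihood equations, its log-likelihood is $\ell_n(\nu_1)+L(h)$. In the same way, $\ell_n^*(0)=\ell_n(\nu_0)+R(G)$. Since $\ell_n(\nu_1)-\ell_n(\nu_0)=a+X$, we have

$$|r^2-t^2-2X|\le2W,\qquad \Pi(1)\ge a+X-W.\tag{12}$$

These bounds will suffice when $\omega$ is not small. For small $\omega$ we need to gain a factor of $\omega$.

**Lemma 3.** *If $(1+|\kappa|)\omega\le1/20$, then*

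$$\big|\Pi(\kappa)-\kappa X-a\kappa(2-\kappa)\big|\le C\omega|\kappa|\,\{W+a(1-\kappa)^2\}.$$

*Proof.* Under the hypothesis, $|u|,|v|\le2|f|$ and $f^2/3\le\psi\le\omega^2$, and Lemma 2 applies. Write $Y=n[\psi]$.

The means with strength $\kappa\mu_1$ are $\nu_0(1+\kappa v+g)$, with $g\in G$. Put $h=g/(1+\kappa v)\in G_\kappa$, so that nonnegativity becomes $h\ge-1$. By Eq. (10), the log-likelihood relative to $\nu_0$ is

$$A+L(h)-\kappa\,m[vh],\qquad\text{where}\quad A=n[\ln(1+\kappa v)]-\kappa\,m[u].$$

Now $m[u(1+\kappa v)h]=m[ug]=0$, and $v-u(1+\kappa v)=(1-\kappa)uv$. With $\eta=(1-\kappa)uv/\omega$ we therefore have

$$\Pi(\kappa)=A-R(G)+\sup_{h\in G_\kappa,\ h\ge-1}\{L(h)-\kappa\omega\,m[\eta h]\}.\tag{13}$$

We first bound the cross term $m[\eta h]$, for $h$ with $L(h)$ finite. We have $|\eta|\le4|1-\kappa||f|\le1/5$. The vectors $(1+h)(1\pm\eta)-1$ are thus at least $-1$. They lie in $H_\kappa$, because $uv=v-u$ and $uv^2=v^2-v+u$. Lemma 2 gives

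$$W\ge L\big((1+h)(1\pm\eta)-1\big)=L(h)+L(\pm\eta)\mp m[\eta h].$$

Since $\eta\in H$, we also have $-L(\pm\eta)=L(\mp\eta)-n[\ln(1-\eta^2)]\le W+2n[\eta^2]$. Hence

$$|m[\eta h]|\le\Gamma-L(h),\qquad \Gamma=2W+2n[\eta^2]\le2W+C(1-\kappa)^2Y.$$

The supremum in Eq. (13) is consequently at least $(1+|\kappa|\omega)R(G_\kappa)-|\kappa|\omega\Gamma$ and at most $(1-|\kappa|\omega)R(G_\kappa)+|\kappa|\omega\Gamma$. As $R(G_\kappa)\ge0$, it is within $|\kappa|\omega\Gamma$ of $R(G_\kappa)$. By Lemma 2,

$$|\Pi(\kappa)-A|\le C\omega|\kappa|\{W+(1-\kappa)^2Y\}.\tag{14}$$

Next we approximate $A$. In each bin, the quadratic $\kappa f+\kappa(1-\kappa)\psi$ agrees with $\ln(1+\kappa v)$ at $\kappa=0$, and in value and slope at $\kappa=1$. By the Hermite remainder formula, the two differ by at most
$$C|v|^3|\kappa|(1-\kappa)^2\le C\omega\psi|\kappa|(1-\kappa)^2.$$
Therefore

$$|A-\kappa(X+a)-\kappa(1-\kappa)Y|\le C\omega|\kappa|(1-\kappa)^2Y.\tag{15}$$

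Finally, Eq. (9) gives $|Y-a|\le2\omega\sqrt{aW}+\omega^2W$. Since $|1-\kappa|\omega\le1$, it follows that

$$|1-\kappa|\,|Y-a|\le\omega\{a(1-\kappa)^2+2W\},\qquad (1-\kappa)^2Y\le2a(1-\kappa)^2+2W.$$

Inserting these in Eqs. (14) and (15) proves the lemma. ∎

*Proof of Theorem 1.* Put $\xi=X/t$ and $\rho=t+\xi$. Equations (9) and (11) give

$$|\xi|\le2\sqrt{(1+\omega/2)W}+\gamma W.\tag{16}$$

Let $c_0\le1/40$ be a small universal constant, to be fixed below.

*Case 1: $\omega\le c_0$ and $\gamma\sqrt W\le c_0$.* Here $|\xi|\le3\sqrt W$. Regard $\Pi$ as a function of $y=\kappa t$. Then $\omega|\kappa|=\gamma|y|$ and $(y-t)^2\le2(y-\rho)^2+18W$. For $\gamma|y|\le1/40$, Lemma 3 becomes

$$|\Pi-y\rho+y^2/2|\le C_0\gamma|y|\{W+(y-\rho)^2\},$$

where $C_0\ge10$ does not depend on $c_0$. Put $\Delta=C_0\gamma W$ and $y_1=1/(4C_0\gamma)$. For $|y|\le y_1$,

$$\Pi\le\tfrac12\rho^2+|y|\Delta-\tfrac14(y-\rho)^2\le\tfrac12(|\rho|+2\Delta)^2.\tag{17}$$

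We have $\gamma|\rho|\le4c_0$ and $\gamma\Delta\le C_0c_0^2$. Fix $c_0$ small enough that these imply $|\rho|,\Delta\le y_1/20$. The middle expression in Eq. (17) is then negative at $y=\pm y_1$. By concavity, $\Pi<0$ for $|y|\ge y_1$. Hence $|r|\le|\rho|+2\Delta$.

At $y=\rho$ we have $\Pi\ge\rho^2/2-|\rho|\Delta$. If $|\rho|>2\Delta$, this is positive, so $r$ has the sign of $\rho$ and $|r|\ge|\rho|-2\Delta$. If $|\rho|\le2\Delta$, then $|r|\le4\Delta$. In either event $|r-\rho|\le6\Delta$.

*Case 2: $\omega>c_0$ or $\gamma\sqrt W>c_0$.* Now put $\Delta=\gamma W$, so that $\omega W=t\Delta$. In the first alternative $W\le t\Delta/c_0$, and in the second $W\le\Delta^2/c_0^2$. Equations (12) and (16) then give

$$|r^2-\rho^2|\le2W+\xi^2\le C(t\Delta+\Delta^2).$$

Suppose that $\Delta\le ct$, with $c$ small enough that $|\xi|\le t/8$ and $W\le t^2/8$. By Eq. (12), $\Pi(\kappa)>0$ at $\kappa=1$, so $r>0$. Dividing by $r+\rho\ge t/2$ gives $|r-\rho|\le C\Delta$. If instead $\Delta>ct$, then $t$, $|\xi|$ and $|r|$ are all at most $C\Delta$, and the same conclusion holds. ∎

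### 3.4 Distribution of $r$ under an alternative

**Theorem 2.** *Let the true mean be a reference data set $m$, so that $t=r_{\rm A}$. Then*

$$\sup_y\Big|P_m(r\le y)-\Phi\Big(\frac{y-r_{\rm A}}{w}\Big)\Big|\le Cp\,\varepsilon.\tag{18}$$

The true mean may be arbitrarily far from the tested hypothesis, and it need not belong to the model. Equation (11) gives $|\ln w|\le\omega/2$, so the original formula (1) holds with error at most $C(p\varepsilon+\omega)$. Section 5.1 shows that the width $w$ cannot in general be replaced by one.

*Proof.* We use the Berry–Esseen inequality for compound Poisson sums [15]. In our notation it states that

$$\sup_x|P_m(X\le Sx)-\Phi(x)|\le C\,m[|f|^3]/S^3\le C\varepsilon.\tag{19}$$

In particular, $X$ falls in any interval of length $\omega$ with probability at most $C\varepsilon$.

Write $n=n'+n''$, where $n'$ and $n''$ are independent Poisson vectors with mean $m/2$. Define $X'$ and $W'$ from $(n',m/2)$, keeping $f$ and the subspaces in Eq. (7) unchanged. Define $X''$ and $W''$ likewise. Then $X=X'+X''$ and $W\le W'+W''$. By Lemma 1, both $W'$ and $W''$ obey the moment bound in Eq. (5).

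If $W\ge\lambda$, then one of $W'$ and $W''$ is at least $\lambda/2$. Condition on that half of the data and apply Eq. (19) to the other half. For every interval $I$ of length $\omega$, this gives

$$P_m(W\ge\lambda,\ X\in I)\le C\varepsilon\,2^{6p}e^{-\lambda/64}.\tag{20}$$

Let $C_*$ be the constant of Theorem 1. For real $x$, define

$$x_0=C_1p\,\omega,\qquad \mathcal B_x=\{x_0\le|X-x|\le C_*\omega W\}.$$

Split $\mathcal B_x$ according to $|X-x|-x_0\in[j\omega,(j+1)\omega)$, for $j\ge0$. On the $j$th piece, $W\ge(C_1p+j)/C_*$. Choose the universal constant $C_1$ large enough to cancel the factor $2^{6p}$ in Eq. (20). Summing the resulting geometric series gives

$$E_m\big[e^{\tau(|X-x|-x_0)};\ \mathcal B_x\big]\le C\varepsilon\qquad\text{for }0\le\tau\le c/\omega.\tag{21}$$

Theorem 1 implies the inclusions

$$\{X>x+x_0\}\setminus\mathcal B_x\ \subset\ \{r>t+x/t\}\ \subset\ \{X>x-x_0\}\cup\mathcal B_x.\tag{22}$$

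Using Eq. (19), and Eq. (21) with $\tau=0$, we conclude that

$$\Phi\Big(\frac{x-x_0}S\Big)-C\varepsilon\le P_m\Big(r\le t+\frac xt\Big)\le\Phi\Big(\frac{x+x_0}S\Big)+C\varepsilon.\tag{23}$$

Since $x_0/S=C_1p\varepsilon$, this proves Eq. (18). ∎

### 3.5 Tilted Asimov data sets and tail probabilities

The ordinary Asimov data set represents the centre of the distribution. For the tails we use a data set that represents a fluctuation of $z$ standard deviations.

Let the true mean be a positive vector $\nu$, and write
$$D(m\|\nu)=\sum_i\{m_i\ln(m_i/\nu_i)-m_i+\nu_i\}.$$
We call a reference data set $m$ a *tilted Asimov data set at level $z$* if, for some real $\tau$,

$$m=\nu\Big(\frac{\nu_1}{\nu_0}\Big)^{\tau},\qquad z={\rm sgn}(\tau t)\sqrt{2D(m\|\nu)}.\tag{24}$$

Here $\nu_1$ and $\nu_0$ are the fits to $m$ itself. The ordinary Asimov data set corresponds to $\tau=z=0$. Section 4.2 explains how to find these data sets.

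**Theorem 3.** *Let $m$ be a tilted Asimov data set at level $z$, and compute $\varepsilon$ from $m$. If $(p+|z|)\varepsilon\le c$, then*

$$\Phi(z-Cp\varepsilon)\le P_\nu\big(r\le r(m)\big)\le\Phi(z+Cp\varepsilon).\tag{25}$$

Thus the error in significance contains no term that grows with $|z|$, up to a fixed multiple of the square root of the effective number of events.

*Proof.* Suppose first that $\tau\ge0$, and put $\zeta=\tau S$. Equation (24) gives

$$\frac{z^2}2=m[\Psi(\tau f)],\qquad \frac{dP_\nu}{dP_m}=e^{-\tau X-z^2/2}.$$

By Eq. (11), $\zeta^2/(1+\zeta\varepsilon/2)\le z^2\le\zeta^2e^{\zeta\varepsilon}$. As $z\varepsilon$ is small, it follows that

$$\tau\omega=\zeta\varepsilon\le2z\varepsilon,\qquad |\zeta-z|\le C\varepsilon z^2\le z/2.$$

In particular, Eq. (21) applies.

We have $e^{z^2/2}P_\nu(r>t)=E_m[e^{-\tau X};\,r>t]$. Let $M(x)=e^{x^2/2}\{1-\Phi(x)\}$. For real $\beta$, Eq. (19) and integration by parts give

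$$E_m[e^{-\tau X};\,X>S\beta]=e^{-\zeta\beta}\big\{e^{-\beta^2/2}M(\zeta+\beta)+O(\varepsilon)\big\}.\tag{26}$$

Now apply Eq. (22) with $x=0$. By Eq. (21), the set $\mathcal B_0$ contributes at most $C\varepsilon e^{\tau x_0}$ to the upper bound. It removes at most $C\varepsilon e^{-\tau x_0}$ from the lower bound, where $X>x_0$. Hence $e^{z^2/2}P_\nu(r>t)$ lies between two expressions of the form (26), with $\beta=\pm C_1p\varepsilon$. We may assume $|\beta|\le1$.

For $x\ge-1$, the standard bounds on Mills' ratio give
$$\frac c{2+x}\le M(x)\le\frac C{2+x},\qquad |(\ln M)'(x)|\le\frac C{2+x}.$$
Therefore $|\ln M(\zeta+\beta)-\ln M(z)|\le C(p+z)\varepsilon$. The $O(\varepsilon)$ term in Eq. (26) has relative size at most $C(1+z)\varepsilon\le1/2$. It follows that

$$\Big|\ln\frac{P_\nu(r>t)}{1-\Phi(z)}\Big|\le Cp\,\varepsilon(1+z).$$

On $[z-1,z+1]$ the derivative of $-\ln(1-\Phi)$ is at least $c(1+z)$. Since $p\varepsilon$ is small, Eq. (25) follows.

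For $\tau<0$, take complements in Eq. (22) and repeat the argument for the event $\{r\le t\}$, with $-X$, $|\tau|$ and $|z|$. ∎

### 3.6 Distribution under the tested hypothesis (discovery and upper limits)

When the tested hypothesis is true, the tilted data sets are explicit. Let the true mean be $\nu=\nu(0,\theta)>0$. Let $\tilde s$ be the component of $s$ orthogonal to the $b^{(k)}$ in the inner product $\sum_ix_iy_i/\nu_i$. Put

$$\sigma^{-2}=\sum_i\frac{\tilde s_i^2}{\nu_i},\qquad \varepsilon_0=\sigma\max_i\frac{|\tilde s_i|}{\nu_i}.$$

Here $\sigma$ is the usual standard deviation of $\hat\mu$ obtained from the Fisher information.

**Corollary.** *For every real $y$ with $(p+|y|)\varepsilon_0\le c$,*

$$\Phi(y-Cp\varepsilon_0)\le P_\nu(r\le y)\le\Phi(y+Cp\varepsilon_0).\tag{27}$$

Thus, for positive values of the statistics, the rules $Z=\sqrt{q_0}$ and $Z=\sqrt{q_\mu}$ are correct to within $Cp\varepsilon_0$ throughout this range.

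*Proof.* Take $m=\nu+\lambda\tilde s$ with $0<|\lambda|\le\sigma/(2\varepsilon_0)$. This vector belongs to the model, with strength $\lambda$, so $\nu_1=m$. The orthogonality of $\tilde s$ is exactly the likelihood equation for $\nu_0=\nu$. Hence Eq. (24) holds with $\tau=1$ and $z=r(m)$.

We have $\nu/2\le m\le3\nu/2$, and $|f|$ is within universal factors of $|\lambda\tilde s/\nu|$. Thus $\varepsilon\le C\varepsilon_0$. By Eq. (11), $|r(m)|$ is within universal factors of $|\lambda|/\sigma$. By continuity in $\lambda$, the value $r(m)$ therefore runs through all $y$ with $0<|y|\le c/\varepsilon_0$. Apply Theorem 3. The case $y=0$ follows by right-continuity. ∎

### 3.7 Nonlinear models

Suppose now that the means are $N\bar\nu(\mu,\theta)$, where $N\ge1$ measures the exposure. Assume that the parameters range over a compact set, on which $\bar\nu$ is smooth, positive and one-to-one, with a Jacobian of full column rank. Let $(0,\theta_0)$ be an interior point, and put $\bar\nu_0=\bar\nu(0,\theta_0)$.

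**Proposition.** *There is a neighbourhood $U$ of $\bar\nu_0$, independent of $N$, such that Theorems 1–3, and Theorem 4 below, hold for all reference data sets with $m/N\in U$. Here $p$ is replaced by $K$, and the constants depend on the model but not on $N$ or $m$.*

The errors are then $O(N^{-1/2})$. This holds uniformly for $|r_{\rm A}|$, and in Theorem 3 also $|z|$, up to a fixed multiple of $\sqrt N$.

*Proof.* Take $W=R(\mathbb R^K)=D(n\|m)$. This statistic obeys Lemma 1 and the splitting inequality used for Eq. (20). The proofs of Theorems 2–4 use the model only through Eq. (5), so it remains to prove the first inequality there.

By scaling, $r(n)=\sqrt N\,r_1(n/N)$ for a fixed function $r_1$. Compactness and the implicit function theorem show that both fits are unique and smooth on a small closed ball $U'$ about $\bar\nu_0$. Taylor's formula for the profile at its maximum gives $r_1=\hat\mu\sqrt J$ on $U'$, with $J$ smooth and positive. Thus $r_1$ is smooth.

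Its gradient is nonzero at $\bar\nu_0$, because $\hat\mu(\bar\nu(\mu,\theta))=\mu$. After shrinking $U'$, the gradient is bounded away from zero there. Let $U$ be the concentric ball of half the radius. The gradient of $r$ at $m$ is still $f/t$, so $\gamma\ge cN^{-1/2}$.

If $n/N\in U'$, the Taylor remainder is at most $CN^{-3/2}|n-m|^2\le CN^{-1/2}W$.

Otherwise, convexity of $D(\cdot\|m)$ gives $W\ge c(N+|n-m|)$. Then $r^2\le2D(n\|N\bar\nu_0)\le CW$. Also $|t|\le C\sqrt N$ and $|X/t|\le C|n-m|/\sqrt N$. Each of $|r|$, $|t|$ and $|X/t|$ is therefore at most $CN^{-1/2}W$. ∎

## 4 Experimental sensitivity

### 4.1 The median significance

We return to the linear model (3). The next result has no smallness condition of any kind.

**Theorem 4.** *Let the true mean be a reference data set $m$. For each real $z$, every $\Phi(z)$-quantile of $r$ lies within $C_z\,p\gamma$ of $r_{\rm A}+wz$, where $C_z$ depends only on $z$. In particular,*

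$$|\,{\rm med}[r]-r_{\rm A}|\le\frac{Cp}{|r_{\rm A}|}\,\max_i\Big|\ln\frac{\nu_{1,i}}{\nu_{0,i}}\Big|.\tag{28}$$

Taking positive or negative parts gives the same bound for the median discovery and exclusion significances, relative to $\sqrt{q_{0,\rm A}}$ and $\sqrt{q_{\mu,\rm A}}$.

*Proof.* With $C$ as in Eq. (23), choose $A_z$ so that

$$\Phi(z-A_z\varepsilon)+C\varepsilon<\Phi(z)<\Phi(z+A_z\varepsilon)-C\varepsilon\qquad\text{whenever }A_z\varepsilon\le1.$$

If $A_z\varepsilon\le1$, take $x=Sz\pm(x_0+A_z\omega)$ in Eq. (23). This places the quantile within $(C_1p+A_z)\gamma$ of $t+wz$.

If $A_z\varepsilon>1$, then $w<A_z\gamma$. Theorem 1 gives $E_mW\le Cp$, and hence $E_m|r-t|\le w+Cp\gamma\le C_zp\gamma$. Markov's inequality completes the proof. ∎

### 4.2 Expected statistical variation

Theorem 4 gives the error bands $r_{\rm A}\pm zw$. For bands far in the tails one should use Theorem 3, whose constant does not depend on $z$.

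To find a data set at level $z$, maximize $r(m)$ subject to $2D(m\|\nu)\le z^2$ if $z>0$, and minimize it if $z<0$. Suppose the extremum is attained at a positive vector with $r(m)\ne0$. The gradient $f/t$ is nonzero there, so the constraint is active. The Lagrange condition says that $\ln(m/\nu)$ is a multiple of $f/t$, with the sign of $z$. This is Eq. (24).

One convenient sufficient condition for positivity is $z^2\le\nu_{\min}/4$, where $\nu_{\min}=\min_i\nu_i$. Every feasible $m$ then satisfies $m\ge\nu/2$, so that $\varepsilon\le(2/\nu_{\min})^{1/2}$ whatever the templates.

## 5 Examples

### 5.1 Counting experiment

Consider one count with mean $s+b$, where $b$ is known, and test the background-only hypothesis. Then

$$r_{\rm A}^2=2\{(s+b)\ln(1+s/b)-s\},\qquad \varepsilon=\frac1{\sqrt{s+b}},\qquad w=\frac{\sqrt{s+b}\,\ln(1+s/b)}{r_{\rm A}}.$$

The width depends only on $s/b$. It is about $1.12$ for $s=b$ and $1.39$ for $s=10b$. If the exposure grows at either of these ratios, the error in Eq. (18) tends to zero, whereas the error in Eq. (1) does not.

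The Fisher information gives the estimate $s/\sqrt{s+b}$ for the median. For $s\ll b$ this differs from $r_{\rm A}$ by $\frac13\varepsilon r_{\rm A}^2\{1+O(s/b)\}$. By Eq. (28), the true median is within $C\varepsilon$ of $r_{\rm A}$. The Asimov value therefore accounts for all the corrections to the median that grow with the significance, in line with the conjecture of Ref. [1].

### 5.2 Shape analysis

Let the means be $\mu s_i+\theta b_i$, with a free background normalization, and suppose that $\mu=0$ and $\theta=1$ are true. The quantity in Eq. (27) is

$$\varepsilon_0=\frac{\max_i|e_i|}{(\sum_ib_ie_i^2)^{1/2}},\qquad e_i=\frac{s_i}{b_i}-\frac{s_{\rm tot}}{b_{\rm tot}}.$$

For fixed shapes whose ratio is bounded and not constant, $\varepsilon_0$ remains of order $b_{\rm tot}^{-1/2}$ as the bins are made narrower. The bound does not deteriorate when nearly all the bins are empty.

### 5.3 Many weakly constrained backgrounds

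This example shows that the factor $p$ is necessary. Take one bin with mean $N(1+\mu)$, where $N$ is an integer. Add $d$ pairs of counts $(n_k,n_k')$ with means $(\mu+\theta_k,\theta_k)$. Let the true values be $\theta_k=1$ and $\mu=p/(8N)$, and let $N\to\infty$ with $d$ fixed. Then

$$r_{\rm A}\sim\frac p{8\sqrt N},\qquad w\to1,\qquad \varepsilon\sim\gamma\sim N^{-1/2}.$$

The right derivative of the profile at $\mu=0$ is $n_0-N+V$, where $V=\sum_kV_k$. Here $V_k=(n_k-n_k')/(n_k+n_k')$ for a nonempty pair and $V_k=-1$ for an empty one. Thus $r>0$ exactly when $n_0\ge N+J$, with $J=\lfloor-V\rfloor+1$.

In the limit, each pair is empty with probability $e^{-2}$, and the contributions of the nonempty pairs are symmetric about zero. Since $\lfloor x\rfloor+\lfloor-x\rfloor\ge-1$, we obtain $E[J]\ge\frac12+de^{-2}+o(1)$.

For bounded integers $j$, the classical expansion of the Poisson distribution near its mean gives

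$$P(n_0\ge N+j)=\frac12+\frac{1/3+p/8-j+o(1)}{\sqrt{2\pi N}}.$$

The variable $J$ is bounded and independent of $n_0$, and $1/6>e^{-2}$. Hence

$$P(r>0)\le\frac12+\frac{p/8-pe^{-2}+o(1)}{\sqrt{2\pi N}}.$$

At $y=0$, the error in Eq. (18) is therefore at least $\{e^{-2}/\sqrt{2\pi}+o(1)\}\,p\varepsilon$.

Moreover $e^{-2}>1/8$, so the median of $r$ is at most zero for large $N$. The error in Eq. (28) is then at least $\{1/8+o(1)\}\,p\gamma$. The same calculation with true value $\mu=0$ applies to Eq. (27). All three bounds thus have the correct order for every $p$.

## 6 Conclusions

For linear template fits, the accuracy of the Asimov method is governed by the number of parameters and by the effect of a single event on the significance. The latter can be read from the two fits already made to the Asimov data. The median is correct to within the effect of $Cp$ events, for every sample size and every alternative. The full distribution is Gaussian to the same order once the width $w$ is included, and tilted Asimov data sets extend this accuracy to the far tails.

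The constants are universal but have not been optimized. The bounds therefore establish the size and scaling of the errors, and do not replace simulation when a precise number is needed at low counts. For nonlinear models the constants depend on the model. We have not treated parameter constraints beyond nonnegativity of the means, such as those in the statistics $\tilde t_\mu$ and $\tilde q_\mu$ of Ref. [1].

## References

[1] G. Cowan, K. Cranmer, E. Gross and O. Vitells, *Asymptotic formulae for likelihood-based tests of new physics*, Eur. Phys. J. C 71 (2011) 1554, arXiv:1007.1727.

[2] S. S. Wilks, Ann. Math. Statist. 9 (1938) 60; A. Wald, Trans. Amer. Math. Soc. 54 (1943) 426.

[3] E. Canonero and G. Cowan, *Discovery sensitivity for a counting experiment with background uncertainty*, arXiv:2607.29436.

[4] L.-G. Xia, *Improved asymptotic formulae for statistical interpretation based on likelihood ratio tests*, arXiv:2101.06944.

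[5] A. M. Zubkov and A. A. Serov, Theory Probab. Appl. 57 (2013) 539; P. Harremoës, Kybernetika 52 (2016) 943.

[6] J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith, *Combining e-values using demi-supermartingales*, arXiv:2603.10329.

[7] A. Anastasiou and G. Reinert, *Bounds for the asymptotic distribution of the likelihood ratio*, Ann. Appl. Probab. 30 (2020) 608, arXiv:1806.03666.

[8] A. Andresen and V. Spokoiny, *Critical dimension in profile semiparametric estimation*, Electron. J. Stat. 8 (2014) 3077, arXiv:1303.4640.

[9] Q. H. Vuong, *Likelihood ratio tests for model selection and non-nested hypotheses*, Econometrica 57 (1989) 307.

[10] H. E. Daniels and G. A. Young, Biometrika 78 (1991) 169; B.-Y. Jing and J. Robinson, Ann. Statist. 22 (1994) 1115.

[11] S. van de Geer, *Hellinger-consistency of certain nonparametric maximum likelihood estimators*, Ann. Statist. 21 (1993) 14.

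[12] A. Blum and A. Kalai, *Universal portfolios with and without transaction costs*, Machine Learning 35 (1999) 193.

[13] J. Q. Li, *Estimation of mixture models*, Ph.D. thesis, Yale University (1999).

[14] L. H. Y. Chen and Q.-M. Shao, *Normal approximation for nonlinear statistics using a concentration inequality approach*, Bernoulli 13 (2007) 581.

[15] R. Michel, *On Berry–Esseen results for the compound Poisson distribution*, Insurance Math. Econom. 13 (1993) 35.
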